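# Sparsest Graphs in Index Coding: Universality and Uncomputability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the rate of each receiver in an index coding problem is prescribed, and that the side information graph may be chosen freely. How many edges are needed? For equal rates, Tahmasbi, Shahrasbi and Gohari found a closed formula, attained by a union of cliques. We show that for arbitrary rational rates, with asymptotic non-linear codes and the number of receivers part of the input, the minimum is not computable, even up to an additive constant. The reason is that a list of rates can dictate a graph. Every directed graph is an induced subgraph of a graph which, up to reversing all edges, is the only sparsest graph for some rate vector. This holds for linear and non-linear codes, in both the one-shot and asymptotic setups. We also show that, in the asymptotic setup, one-way side information and non-linear coding can each save an unbounded number of edges.

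## I. Introduction

In the index coding problem of Birk and Kol [2], a sender broadcasts one public message to $m$ receivers. Each receiver wants its own message and already holds some of the others. This side information is recorded by a directed graph. Usually the graph is given and the achievable rates are sought.

Tahmasbi, Shahrasbi and Gohari [1] reversed the question. They fixed the rates and studied the minimal graphs that support them, with the aim of finding the cheapest architecture. If all rates equal $r\in[1/m,1]$, they proved that the unique graph with the fewest edges consists of $\lfloor 1/r\rfloor$ disjoint cliques of nearly equal size. One XOR per clique suffices, and no other code allows fewer edges. For unequal rates they obtained structural conditions and several families of critical graphs, but not the minimum number of edges.

Their theorem suggests that this design problem may be much easier than index coding itself, since a designer can avoid the graphs whose capacity is hard to determine. We show that with unequal rates no graph can be avoided.

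### A. Connections with Criticality and Undecidability

Arbabjolfaei and Kim [3], [4, Ch. 7] continued the study of critical graphs, and proved that an edge on an induced directed cycle is always critical. Their results concern the removal of edges from a given graph.

Several problems about a given network or matroid are known to be undecidable. Li [5] proved this for network coding solvability, and Kühne and Yashfe [6] for entropic and almost multilinear representability of matroids. Yashfe [7] proved it for almost entropic matroids. For a given unicast graph, it is undecidable whether the broadcast rate is below a given integer [8, App. A].

In these results, the input contains the combinatorial structure that encodes the computation. Our input is only a list of numbers, and the minimum ranges over all graphs. The new step is to force the structure through the numbers.

We use several earlier ideas. The nine-node test in Lemma 3 rests on the alignment chain argument for half-rate index coding [11], [12]. Lemma 4 is a multiletter characterization of the kind discussed in [4, Ch. 3]. Lemma 5 adapts the matroid constructions of [9], [10], with auxiliary receivers in the spirit of [12]. We claim no novelty for Lemmas 4 and 5, and prove them in the form that we need. The undecidable problem from which we start is Yashfe's.

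### B. Our contribution

Theorem 1 converts any graph $D$ and rational rate vector $\rho$ into a single rate vector $r$. Every sufficiently sparse graph that supports $r$ must contain one prescribed graph or its reverse, and the number of edges needed reveals whether $D$, up to reversal, supports $\rho$.

Three results follow:

- For asymptotic non-linear codes, the minimum number of edges is not computable (Theorem 2).
- Every directed graph occurs inside an essentially unique sparsest graph (Theorem 3).
- Restricting the designer to bidirectional graphs, or to linear codes, can cost arbitrarily many edges (Theorem 4).

The construction uses doubly exponentially many receivers, and all the gaps that we prove are additive.

Section II fixes the notation, Section III states the results, and Section IV lists open questions. The proofs are in Section V and Appendix A.

## II. Definitions and Notations

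Graphs are finite, directed and loopless. An edge $(u,v)$ means that node $u$ knows the message of node $v$. We write $\|G\|$ for the number of edges of $G$, and $G[U]$ for the subgraph induced on $U$.

A pair of nodes is *bidirectional* if both edges between them are present, and *non-adjacent* if neither is. An edge whose opposite is absent is *one-way*. We write $I_G(v)$ for the set of nodes other than $v$ that $v$ does not know.

**Definition 1 (Supported Rates).** A code maps messages $W_v\in\mathcal W_v$ to one of $N$ public symbols, so that every node recovers its message without error from this symbol and its side information. Its rates are $\log|\mathcal W_v|/\log N$. Empty messages are allowed.

A graph *supports* $r$ if $r$ is a limit of rate vectors of codes. It supports $r$ *linearly* if these codes can be taken linear over finite fields. These are the two asymptotic setups of [1]. By *one-shot* support we mean that a single code attains $r$.

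We often use lengths instead of rates. A triple $(G,w,L)$ is *feasible* if $G$ supports $w/L$, and *linearly feasible* if it does so linearly.

**Definition 2 (Sparsest Graphs).** For $r\in[0,1]^m$, let
$$\mu(r)=\min\{\|G\| : G \text{ is a graph on } \{1,\dots,m\} \text{ that supports } r\}.$$
A graph attaining the minimum is *sparsest* for $r$. Define $\mu_{\rm lin}(r)$ in the same way with linear support. Both numbers exist, since the complete graph supports $r$ linearly.

**Definition 3 (Reverse and Join).** The *reverse* $G^\top$ is obtained by reversing every edge of $G$. The *join* of disjoint graphs is their union, with every pair of nodes from different graphs made bidirectional.

We use four standard facts.

- **(S1)** The set of supported vectors is closed, and is preserved by decreasing coordinates. An induced subgraph supports the restriction of a supported vector. The same holds for linear support.
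- **(S2)** Concatenating codes adds their message lengths and their public lengths. Concatenation with a code that exists over every finite field preserves linearity.
- **(S3)** If each $G_i$ supports $\rho_i$, then their join supports $(\rho_1,\rho_2,\dots)$. To see this, repeat and pad the codes until their public alphabets agree, and send the sum of the public symbols. Copies of one linear code give a linear code.
- **(S4)** $G$ and $G^\top$ linearly support the same vectors. Indeed, a linear code amounts to matrices with $\Psi_vA_v=I$ and $\Psi_vA_u=0$ for $u\in I_G(v)$. Transposing them and exchanging their roles gives a code for $G^\top$ with the same lengths.

The following notion carries all our converse arguments.

**Definition 4 (Profiles and Certificates).** Let $X_v$, $v\in V$, be independent finite random variables, and let $Y$ be any finite random variable jointly distributed with them. Put
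$$\varphi(S)=I(X_S;Y\mid X_{V\setminus S}),\qquad S\subseteq V. \tag{1}$$
A *profile* on $V$ is a limit of non-negative multiples of such functions. A *linear profile* is a limit of non-negative multiples of functions $S\mapsto\dim\sum_{v\in S}U_v$, where the $U_v$ are subspaces of a finite vector space.

Write $f(S\mid T)=f(S\cup T)-f(T)$. A *certificate* for $(G,w,L)$ is a profile $f$ on the node set $V$ with
$$f(V)\le L,\qquad f(v\mid I_G(v))\ge w(v)\quad\text{for all }v\in V.$$

A linear profile is a profile: take $X_v$ uniform on $U_v$ and $Y=\sum_vX_v$. For disjoint $S$ and $T$,
$$\varphi(S)=H(X_S)+H(X_{V\setminus S},Y)-H(X_V,Y),\qquad \varphi(S\mid T)=I(X_S;Y\mid X_{V\setminus(S\cup T)}).$$
Hence profiles are submodular and non-decreasing, and vanish on the empty set.

If $U$ and $C$ are disjoint, then $S\mapsto f(S\mid C)$ is a profile on $U$. In (1), one discards $X_C$ and appends $X_{V\setminus(U\cup C)}$ to $Y$. This operation also preserves linear profiles, by passing to a quotient space.

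Lemma 4 in Appendix A shows that a triple is feasible exactly when it has a certificate, and linearly feasible exactly when it has a linear certificate.

## III. Main Results

**Theorem 1 (A Rate Vector Can Prescribe an Index Coding Problem).** *Given a graph $D$, a rational vector $\rho\in[0,1]^{V(D)}$ and an integer $s\ge0$, one can compute a graph $G$ containing $D$ as an induced subgraph, and a rational vector $r\in(0,1]^{V(G)}$, with the following properties.*

**a)** *Every graph on $V(G)$ that supports $r$ and has at most $\|G\|+s$ edges contains $G$ or $G^\top$.*

**b)** *If $D$ supports $\rho$, then $G$ supports $r$, and so $\mu(r)=\|G\|$.*

**c)** *If neither $D$ nor $D^\top$ supports $\rho$, then $\mu(r)>\|G\|+s$.*

*Parts (b) and (c) also hold with linear support and $\mu_{\rm lin}$.*

**Remark 1.** The graph $G$ depends only on $D$ and $s$, and $r$ is an affine function of $\rho$. Containment in (a) is containment of edge sets on the same labeled nodes. By (S4), the alternative $G^\top$ cannot be removed.

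The *membership problem* for index coding asks whether a given graph supports a given rational vector.

**Theorem 2 (The Minimum Number of Edges Is Not Computable).**

**a)** *Computing $\mu$ on rational vectors is Turing equivalent to the membership problem. The same holds for $\mu_{\rm lin}$ and the linear membership problem.*

**b)** *No algorithm, given $m$ and a rational vector $r\in(0,1]^m$, computes $\mu(r)$. More strongly, for no constant $s$ is there an algorithm that always outputs an integer within $s$ of $\mu(r)$.*

**Remark 2.** Part (b) concerns the asymptotic non-linear setup. If all alphabets are prescribed, a sparsest graph can be found by a finite search.

### A. Structure of Sparsest Graphs

For equal rates, a sparsest graph is a disjoint union of cliques. For unequal rates, no induced subgraph is excluded.

**Theorem 3 (Every Graph Occurs in a Sparsest Graph).** *For every graph $D$ there are a graph $G$ containing $D$ as an induced subgraph, and a positive rational vector $r$, such that the sparsest graphs for $r$ are exactly $G$ and $G^\top$. The same $G$ and $r$ work for linear and non-linear codes, and for one-shot and asymptotic support.*

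Two other features of the equal-rate solution also fail.

**Theorem 4 (One-Way Edges and Non-Linear Codes Are Needed).** *Let $s\ge0$ be an integer.*

**a)** *There is a rational vector $r$ such that every graph that supports $r$ and has no one-way edges has more than $\mu(r)+s$ edges.*

**b)** *There is a rational vector $r$ with $\mu_{\rm lin}(r)>\mu(r)+s$.*

## IV. Future Work

We have not shown that $\mu$ is uncomputable for a fixed number of receivers, or that it cannot be approximated within a fixed factor $1+\varepsilon$. By Remark 1 and the proof of Theorem 2, both would follow from a single graph whose rational membership problem is undecidable.

Our construction also uses many distinct rates. It would be interesting to find the smallest number of distinct rates for which one-way edges become necessary, and to decide whether Theorem 1 holds with polynomially many receivers.

## V. Proofs

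### A. Proof of Theorem 1

Throughout this subsection, support, feasibility and certificates may be read either all in the general sense or all in the linear sense.

Lemma 2 forces prescribed pairs to be bidirectional, by writing them into the binary digits of the message lengths. Lemma 3 then uses bidirectional pairs to force the one-way edges. In both steps, the original problem must be recovered without loss of rate.

#### 1) Removing nodes from a certificate

Let $f$ be a certificate for $(G,w,L)$. By submodularity, $f(v\mid S)\ge w(v)$ for every $S\subseteq I_G(v)$. In particular $f(v)\ge w(v)$, and
$$f(\{x,y\})\ge w(x)+w(y)\quad\text{if $x$ does not know $y$.}\tag{2}$$
Similarly, suppose that the nodes of $C$ are pairwise non-adjacent, lie outside $S$, and know no node of $S$. Adding them one at a time gives
$$f(S\cup C)\ge f(S)+w(C),\qquad\text{where } w(C)=\sum_{c\in C}w(c).\tag{3}$$

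**Lemma 1.** *Let $f$ be a certificate for $(G,w,L)$. Let $C$ be a set of pairwise non-adjacent nodes, and let $U$ be disjoint from $C$. Suppose that*
$$w'(v)\le w(v)-\sum_{c\in C}f(c\mid I_G(v))\qquad\text{for all }v\in U.$$
*Then $f(\,\cdot\mid C)$ is a certificate for $(G[U],w',L-w(C))$.*

*Proof.* By (3), $f(U\mid C)\le L-w(C)$. For $v\in U$, put $J=I_G(v)$. Submodularity and monotonicity give
$$f\big(v\mid (J\cap U)\cup C\big)\ \ge\ f(v\mid J\cup C)\ \ge\ f(v\mid J)-f(C\mid J)\ \ge\ w'(v).\qquad\blacksquare$$

Note that $f(c\mid I_G(v))=0$ whenever $v$ does not know $c$.

#### 2) Prescribing bidirectional pairs

**Lemma 2.** *Let $V$ be a finite set with non-negative rational lengths $w$. Let $L\ge1$ and $b\ge0$ be integers, and let $\mathcal H$ be a set of unordered pairs from $V$. One can compute a set $V^*\supseteq V$, lengths $w^*$ and $L^*$, and an edge set $K$ on $V^*$ with the following properties. The set $K$ is closed under reversal, and each of its edges has an end outside $V$. Moreover:*

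**a)** *If $(G,w,L)$ is feasible and all pairs of $\mathcal H$ are bidirectional in $G$, then $(G\cup K,w^*,L^*)$ is feasible.*

**b)** *If $(G^*,w^*,L^*)$ is feasible and $\|G^*\|\le|K|+b$, then $G^*$ contains $K$, all pairs of $\mathcal H$ are bidirectional in $G^*$, and $(G^*[V],w,L)$ is feasible.*

*Proof.* List the pairs as $h_1,\dots,h_n$, and start from $(V_0,w_0,L_0,b_0)=(V,w,L,b)$. For $t=1,\dots,n$, take a set $A_t$ of $b_{t-1}+1$ new nodes. Let $K_t$ consist of all edges within $A_t\cup h_t$ that have an end in $A_t$. Put
$$a_t=2^tL,\qquad V_t=V_{t-1}\cup A_t,\qquad L_t=L_{t-1}+a_t,\qquad b_t=b_{t-1}+|K_t|.$$
Obtain $w_t$ from $w_{t-1}$ by adding $a_t$ at both nodes of $h_t$ and giving length $a_t$ to each node of $A_t$. Observe that
$$L_t=(2^{t+1}-1)L<2a_t.\tag{4}$$
Let $(V^*,w^*,L^*)=(V_n,w_n,L_n)$ and $K=\bigcup_tK_t$.

*Part (a).* Each set $A_t\cup h_t$ is a clique of $G\cup K$. A single sum of length $a_t$ delivers $a_t$ symbols to each of its nodes. Now apply (S2).

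*Part (b).* We prove the following statement by downward induction on $t$:

> $G^*[V_t]$ has at most $b_t$ edges, and $(G^*[V_t],w_t,L_t)$ has a certificate $f_t$ with $f_t(x)\le a_j$ for all $x\in A_j$ and $j\le t$.

For $t=n$ this follows from the hypothesis and Lemma 4. Suppose that it holds for some $t\ge1$.

Every node of $A_t\cup h_t$ has length at least $a_t$. By (2) and (4), this set is a clique of $G^*$. Thus $G^*$ contains $K_t$, and $h_t$ is bidirectional.

At most $b_{t-1}$ edges of $G^*[V_t]$ lie outside $K_t$, and each of them has at most one end in $A_t$. Since $|A_t|>b_{t-1}$, some $c\in A_t$ meets none of them. No node of $V_{t-1}\setminus h_t$ knows $c$. For each of the two nodes of $h_t$, the term subtracted in Lemma 1 is at most $f_t(c)\le a_t$.

Therefore $f_{t-1}=f_t(\,\cdot\mid c)$ is a certificate for $(G^*[V_{t-1}],w_{t-1},L_{t-1})$. The bounds on single nodes persist by submodularity, and $G^*[V_{t-1}]$ has at most $b_{t-1}$ edges. This completes the induction. At $t=0$, Lemma 4 gives feasibility. $\blacksquare$

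#### 3) Prescribing one-way edges

**Lemma 3.** *Given $D$, $\rho$ and $s$ as in Theorem 1, one can compute a graph $F$ containing $D$ as an induced subgraph, an integer $L$, and rational lengths $0\le w\le L$ with the following properties. The graph $F$ has more than $s$ one-way edges, and each of its nodes lies in a bidirectional pair. Moreover:*

**a)** *If $D$ supports $\rho$, then $(F,w,L)$ is feasible.*

**b)** *Let $F'$ be a graph on $V(F)$ that contains all bidirectional pairs of $F$ and has at most $\|F\|+s$ edges. If $(F',w,L)$ is feasible, then $F'$ contains $F$ or $F^\top$, and $F'[V(D)]$ supports $\rho$.*

*Proof.*

*Construction.* Let $d$ be the number of one-way edges of $D$, and put $k=d+s+5$. Form the join of $D$ with $k$ new two-node graphs, each consisting of one one-way edge. Call these $k$ edges the *references*, and call the nodes of the join the *base nodes*. Let $\mathcal P$ be the set of all $d+k$ one-way edges of the join.

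A *test* is an ordered triple of distinct members of $\mathcal P$, at most one of which belongs to $D$. We write its edges as $(p_1,q_1),(p_2,q_2),(p_3,q_3)$, with indices modulo 3. Its six endpoints are distinct, and endpoints of different edges form bidirectional pairs. Number the tests $1,\dots,T$.

A *block* is a clique of $2(d+k+s)+1$ new nodes. We add the following blocks, and all edges that we add with them are bidirectional.

- One block $C_0$ is joined to all nodes of $D$.
- For each test $t$, four blocks $C_t,M_{t,1},M_{t,2},M_{t,3}$ are joined to one another.
- The block $C_t$ is joined to the six endpoints of test $t$.
- The block $M_{t,i}$ is joined to the four endpoints of test $t$ other than $q_i$ and $p_{i+1}$.

This is the graph $F$. Its one-way edges are exactly the members of $\mathcal P$.

Put $L=10T+1$. Give length 1 to each node of $C_0$, length 10 to each node of $C_t$ for $t\ge1$, and length 5 to each node of $M_{t,i}$. For a base node $v$, put
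$$w(v)=\rho(v)+5\cdot\#\{\text{tests with endpoint }v\},$$
where $\rho(v)=0$ outside $D$.

*Achievability.* We concatenate $T+1$ codes.

The first code has public length 1. It sends the sum of the public symbol of a code for $D$ and the messages of $C_0$. The nodes of $D$ can subtract the messages of $C_0$, and each node of $C_0$ knows every term except its own.

For test $t$ we use a code of public length 10, over any finite field. Give each endpoint $v$ of the test a fresh submessage $x_v$ of length 5. For a node $v$ in a block of the test, let $x_v$ be its whole message. Let $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(1,1)$, and send
$$\sum_{c\in C_t}x_c+\sum_{i=1}^3u_i\otimes\Big(x_{q_{i-1}}+x_{p_i}+\sum_{v\in M_{t,i}}x_v\Big).$$
A node of $C_t$ knows all terms except its own. The remaining nodes see the following.

| Node | Own direction | Unknown terms | Their direction |
|---|---|---|---|
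| $p_i$ | $u_i$ | $M_{t,i-1}$ | $u_{i-1}$ |
| $q_i$ | $u_{i+1}$ | $p_i$ and $M_{t,i}$ | $u_i$ |
| a node of $M_{t,i}$ | $u_i$ | $q_i$ and $p_{i+1}$ | $u_{i+1}$ |

The vectors $u_i$ are pairwise linearly independent, so every node decodes. This proves (a).

*Converse, step 1: separating the tests.* Call an edge of $F'$ *optional* if it does not belong to a bidirectional pair of $F$. There are at most $d+k+s$ optional edges. Each block therefore contains a node that meets none of them. Choose such nodes $c_t\in C_t$ for $0\le t\le T$, and $m_{t,i}\in M_{t,i}$. They have the same neighbors in $F'$ as in $F$.

Let $f$ be a certificate for $(F',w,L)$, and fix $t\ge1$. The nodes $c_j$ with $0\le j\le T$ and $j\ne t$ have total length $L-10$. They are non-adjacent to one another, to $c_t$ and to $m_{t,i}$. By (3), $f(\{c_t,m_{t,i}\})\le10$. Since $f(m_{t,i})\ge5$, we obtain $f(c_t\mid m_{t,i})\le5$.

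Each endpoint of test $t$ fails to know one of the nodes $m_{t,i}$, and no other base node knows $c_t$. Hence every base node $v$ satisfies
$$f(c_t\mid I_{F'}(v))\le\begin{cases}5&\text{if $v$ is an endpoint of test $t$,}\\0&\text{otherwise.}\end{cases}\tag{5}$$

Apply Lemma 1 with $C=\{c_1,\dots,c_T\}$ and $U=V(D)$. By (5), it gives a certificate for $(F'[V(D)],\rho,1)$. By Lemma 4, $F'[V(D)]$ supports $\rho$.

Next apply Lemma 1 with $C=\{c_1,\dots,c_T\}\setminus\{c_t\}$, taking for $U$ the six endpoints of test $t$ and the three nodes $m_i=m_{t,i}$. The nodes $m_i$ know no member of $C$. We obtain a certificate $g$ for these nine nodes, with all message lengths 5 and public length 11.

*Converse, step 2: what one test forces.* Among the nine nodes, write $x\sim y$ if some third node knows neither $x$ nor $y$. In that case $g(\{x,y\})\le11-5=6$, and so $g(y\mid x)\le1$. A chain $x_0\sim x_1\sim x_2\sim x_3\sim x_4$ thus gives $g(\{x_0,x_4\})\le9$. By (2), such a chain cannot join two distinct non-adjacent nodes.

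Suppose that $p_i$ does not know $q_i$, and that $q_{i+1}$ does not know $p_{i+1}$. Using $p_i$, $m_i$ and $q_{i+1}$ in turn as the third node, we get
$$m_{i-1}\sim q_i\sim p_{i+1}\sim m_{i+1}.$$
Put $j=i+2$, so that this chain runs from $m_j$ to $m_{j-1}$.

- If $p_j$ does not know $q_j$, then $m_{j-1}\sim q_j$. The extended chain joins the non-adjacent nodes $m_j$ and $q_j$.
- If $q_j$ does not know $p_j$, then $p_j\sim m_j$. The extended chain joins the non-adjacent nodes $p_j$ and $m_{j-1}$.

Both cases are impossible, so $\{p_j,q_j\}$ is bidirectional in $F'$.

Now suppose that none of the three pairs of the test is bidirectional. If $p_i$ does not know $q_i$, then by the above $q_{i+1}$ knows $p_{i+1}$, and therefore $p_{i+1}$ does not know $q_{i+1}$. Going around the triple proves the following.

$(*)$ *If no pair of a test is bidirectional in $F'$, then $F'$ contains all three of its edges, or the reverses of all three.*

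*Converse, step 3: counting edges.* Suppose that the ends of some $e\in\mathcal P$ are non-adjacent in $F'$. Any two references other than $e$ form a test with $e$, so by $(*)$ one of the two is bidirectional. Thus at least $k-2$ references are bidirectional. This requires $2k-4>d+k+s$ optional edges, which is impossible.

Hence every member of $\mathcal P$ is present in at least one direction, and at most $s$ are present in both. In particular, at least five references are not bidirectional. Fix two of them. Every other member of $\mathcal P$ that is not bidirectional forms a test with these two. By $(*)$, either all non-bidirectional members keep their directions, or all of them are reversed. So $F'$ contains $F$ or $F^\top$. $\blacksquare$

#### 4) Completing the proof

Let $\widehat D$ be the join of $s+1$ copies of $D$, and let $\widehat\rho$ equal $\rho$ on each copy. Apply Lemma 3 to $(\widehat D,\widehat\rho,s)$ to obtain $(F,w,L)$. Then apply Lemma 2, taking for $\mathcal H$ the bidirectional pairs of $F$ and putting $b=\|F\|+s$. Define
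$$G=F\cup K,\qquad r=w^*/L^*.$$
Every coordinate of $r$ is at most 1. Every coordinate is positive, because each node of $F$ lies in a pair of $\mathcal H$.

Suppose that $G^*$ supports $r$ and $\|G^*\|\le\|G\|+s$. By Lemma 2(b), $G^*$ contains $K$, and $F'=G^*[V(F)]$ satisfies the hypotheses of Lemma 3(b). So $F'$ contains $F$ or $F^\top$. Since $K$ is closed under reversal, this proves (a).

Lemma 3(b) also shows that $F'[V(\widehat D)]$ supports $\widehat\rho$. This graph is $\widehat D$ or $\widehat D^\top$ together with at most $s$ further edges. One of the $s+1$ copies receives no further edge. By (S1), $D$ or $D^\top$ supports $\rho$, which proves (c).

Finally, if $D$ supports $\rho$, then $G$ supports $r$ by (S3), Lemma 3(a) and Lemma 2(a). Together with (a), this proves (b). $\blacksquare$

### B. Proof of Theorem 2

*Part (a).* Given an oracle for membership, one computes $\mu(r)$ by inspecting finitely many graphs.

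For the other direction, we show that an oracle approximating $\mu$ within any fixed integer $s\ge0$ decides membership. Apply Theorem 1 with $2s$ in place of $s$. The oracle then distinguishes the following two situations:

1. $D$ supports $\rho$.
2. Neither $D$ nor $D^\top$ supports $\rho$.

If every graph supports the same rational vectors as its reverse, this already decides membership.

Otherwise, fix a graph $D_0$ and a rational vector $\rho_0$ such that $D_0$ supports $\rho_0$ but $D_0^\top$ does not. Given an instance $(D,\rho)$, let $J$ be the join of $D$ and $D_0$, with the vector $(\rho,\rho_0)$. By (S1) and (S3), $J$ supports this vector exactly when $D$ supports $\rho$, whereas $J^\top$ never supports it. Applying the oracle to $J$ decides the instance.

A reduction therefore exists in either case. For linear codes the argument is the same, and (S4) puts us in the first case.

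*Part (b).* Yashfe [7, Theorem 1 and the matroid form stated after it] proved that no algorithm decides whether a finite matroid is almost entropic. Deleting loops does not affect this property, and free matroids have it. By Lemma 5, the membership problem is therefore undecidable. The reduction above completes the proof. $\blacksquare$

### C. Proof of Theorem 3

Apply Theorem 1 with $\rho=0$ and $s=0$. The code for $\widehat D$ then has nothing to send, and all lengths in the construction are integers. The codes of Lemmas 3(a) and 2(a) combine into a single linear code for $G$, over any chosen finite field, whose rate vector is exactly $r$. Transposition gives such a code for $G^\top$. Thus both graphs support $r$ in all four setups.

Support in any of the four setups implies asymptotic non-linear support. By Theorem 1(a), no other graph with at most $\|G\|$ edges supports $r$. $\blacksquare$

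### D. Proof of Theorem 4

*Part (a).* Apply Theorem 1 to any $D$ with $\rho=0$. Then $\mu(r)=\|G\|$, and $G$ has more than $s$ one-way edges by Lemma 3. A graph without one-way edges that contains $G$ or $G^\top$ has more than $\|G\|+s$ edges. The claim follows from Theorem 1(a).

*Part (b).* Let $M$ be the matroid whose dual $M^*$ is the direct sum of the Fano and non-Fano matroids. Each of the two summands of $M$ is representable over some finite field, so $M$ is almost entropic.

Blasiak, Kleinberg and Lubetzky [10] proved two homogeneous linear inequalities for dimensions of sums of subspaces. One holds in odd characteristic and is violated by the rank function of the Fano matroid. The other holds in characteristic two and is violated by the rank function of the non-Fano matroid. Every sequence of finite fields has a subsequence of one of these two kinds. Hence the rank function of $M^*$ is not a linear profile.

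By Lemma 5, $D_M$ supports $\rho_M$, but not linearly. By (S4), $D_M^\top$ does not support it linearly either. Theorem 1 gives $\mu(r)=\|G\|$ and $\mu_{\rm lin}(r)>\|G\|+s$. $\blacksquare$

## Appendix A. Two Auxiliary Lemmas

**Lemma 4.** *Let $w\ge0$ and $L>0$. The triple $(G,w,L)$ is feasible if and only if it has a certificate. In that case it has a certificate with $f(v)\le w(v)$ for every $v$. The same statements hold for linear feasibility and linear certificates.*

*Proof.* Take codes whose rates tend to $w/L$. For each code, let the $X_v$ be independent uniform messages, let $Y$ be the public symbol, and multiply (1) by $L/\log N$. We have $\varphi(V)\le\log N$ and $\varphi(v)\le H(X_v)$. Decodability gives $\varphi(v\mid I_G(v))=H(X_v)$. A subsequential limit is the required certificate. For a linear code, $\varphi$ is a multiple of the rank function of the column spaces of the encoder, so the certificate is linear.

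For the converse, by scaling and (S1) it suffices to treat a single function $\varphi$ of the form (1), or a single subspace rank function in the linear case.

In the linear case, let node $v$'s message range over a complement of $U_v\cap\sum_{u\in I_G(v)}U_u$ in $U_v$. Sending the sum of the messages gives the required code.

In the general case, let $\mathcal K(v)$ be the set of nodes that $v$ knows. By independence,
$$R_v:=\varphi(v\mid I_G(v))=I(X_v;Y,X_{\mathcal K(v)}).$$
Fix $\delta>0$. For each $v$, draw an i.i.d. codebook of length $n$ from the law of $X_v$, with $N_v=\max\{1,\lfloor2^{n(R_v-\delta)}\rfloor\}$ words. Independently, draw $N=\lceil2^{n(\varphi(V)+\delta)}\rceil$ words from the law of $Y$.

The sender announces the index of a $Y$-word that is jointly typical with the codewords of the messages. Node $v$ looks for the unique word of its codebook that is jointly typical with this $Y$-word and the codewords of the messages it knows. Since $\varphi(V)=I(X_V;Y)$, the covering and packing lemmas [13, Ch. 3] show that the average error probability tends to zero.

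We remove the errors by the standard random translation argument (cf. [14]). Fix codebooks with error probability at most $1/2$, and put $Q=\prod_vN_v$. Some public symbol corresponds to a set $\mathcal J$ of at least $Q/(2N)$ message tuples on which all nodes decode correctly. Within $\mathcal J$, coordinate $v$ is determined by the coordinates in $\mathcal K(v)$. The same is true of every translate of $\mathcal J$ in $\prod_v\mathbb Z_{N_v}$.

By a union bound, some $\lceil2N(1+\ln Q)\rceil$ translates cover this group. Announcing a translate that contains the message tuple gives a zero-error code with public length $n(\varphi(V)+\delta)+O(\log n)$. Let $n\to\infty$ and then $\delta\to0$. $\blacksquare$

A set function on a finite set $E$ is *almost entropic* if it is a limit of functions $S\mapsto H(Z_S)$, where the $Z_e$ are finite random variables. These functions form a closed convex cone that contains all non-negative modular functions. A matroid is almost entropic if its rank function is. We use two published facts.

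- **Matúš and Csirmaz [15].** If $h$ is almost entropic, then so is its *tight part*
$$S\mapsto h(S)-\sum_{e\in S}\big(h(E)-h(E\setminus\{e\})\big).$$
- **Chan and Yeung [16].** Every almost entropic function is a limit of positive multiples of functions $H(Z_S)$ in which each $Z_e$ is uniform on its alphabet.

**Lemma 5.** *Let $M$ be a loopless matroid that is not free. One can compute a graph $D_M$ and a rational vector $\rho_M$ with entries in $[0,1]$, such that $D_M$ supports $\rho_M$ if and only if $M$ is almost entropic. If $D_M$ supports $\rho_M$ linearly, then the rank function of $M^*$ is a linear profile.*

*Proof.* Let $E$ be the ground set and $\operatorname{rk}$ the rank function of $M$. The rank function of $M^*$ is
$$\operatorname{rk}^*(S)=|S|+\operatorname{rk}(E\setminus S)-\operatorname{rk}(E).$$
Put $\kappa=\operatorname{rk}^*(E)\ge1$. The graph $D_M$ has two kinds of nodes.

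- For each basis $B$ of $M^*$ and each $e\in B$, there is a node $(e,B)$ of length 1. It knows all other nodes except the nodes $(e',B)$.
- For each $S\subseteq E$, there is a node $y_S$ of length $\kappa-\operatorname{rk}^*(S)$. It knows all other nodes except those of $\widehat S=\{(e,B):e\in S\cap B\}$.

Let $\rho_M$ be the vector of these lengths divided by $\kappa$.

*From a code to the matroid.* Let $f$ be a certificate with public length $\kappa$. The condition at $y_S$ gives $f(\widehat S)\le\operatorname{rk}^*(S)$. For the opposite inequality, choose a basis $B$ with $|B\cap S|=\operatorname{rk}^*(S)$, and apply (3) to the nodes $(e,B)$ with $e\in B\cap S$. Thus $f(\widehat S)=\operatorname{rk}^*(S)$.

Restrict $f$ to the nodes $(e,B)$, and merge the nodes that have the same $e$. This shows that $\operatorname{rk}^*$ is a profile on $E$, and that it is linear if $f$ is.

For a function $\varphi$ on $E$ of the form (1), the function
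$$H(X_S\mid Y)=\sum_{e\in S}H(X_e)+\varphi(E\setminus S)-\varphi(E)$$
is an average of entropy functions, and so is almost entropic. Its tight part is
$$\sum_{e\in S}\varphi(e)+\varphi(E\setminus S)-\varphi(E).\tag{6}$$
By [15], scaling and taking limits, (6) is almost entropic for every profile $\varphi$. For $\varphi=\operatorname{rk}^*$, adding the non-negative modular function $\sum_{e\in S}(1-\operatorname{rk}^*(e))$ to (6) gives $\operatorname{rk}(S)$. So $M$ is almost entropic.

*From the matroid to a code.* Suppose that $M$ is almost entropic. By [16], $\operatorname{rk}$ is a limit of functions $\lambda H(Z_S)$ with $\lambda>0$ and each $Z_e$ uniform on a set $\Gamma_e$. Regard each $\Gamma_e$ as a cyclic group, and put $\Gamma=\prod_e\Gamma_e$.

Give node $(e,B)$ an input uniform on the factor $\Gamma_e$, and give node $y_S$ an input uniform on $\Gamma$. Take these inputs independent of one another and of $Z_E$. Let $Y\in\Gamma$ be the sum of $Z_E$ and all the inputs.

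Set $\pi(e,B)=\{e\}$ and $\pi(y_S)=E$. For a set $A$ of nodes, put $P=\bigcup_{v\in A}\pi(v)$. Then (1) equals
$$\varphi(A)=\sum_{e\in P}H(Z_e)+H(Z_{E\setminus P})-H(Z_E).$$
Since $M$ is loopless, the functions $\lambda\varphi$ converge to the profile $f(A)=\operatorname{rk}^*(P)$. This profile has total value $\kappa$. It satisfies $f(v\mid I_{D_M}(v))=1$ for $v=(e,B)$, and $f(y_S\mid\widehat S)=\kappa-\operatorname{rk}^*(S)$. It is therefore a certificate, and Lemma 4 shows that $D_M$ supports $\rho_M$. $\blacksquare$
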